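# Limits of information sharing in Causal Bandits without prior knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

De Kroon, Belgrave and Mooij proposed pooling rewards across the arms of a Causal Bandit through a separating set, with all distributions learned from data. We determine how far any algorithm can reduce regret in this way. Consider $K$ arms, $T$ rounds, a binary reward and a separating set with $m$ values. Let $v$ bound the reward variance that the set explains within an arm, and let $C$ bound the coverage number of the arms. For $v\ge K/T$ and $4\le C\le\min\{K,m\}$, the minimax regret when the set is given is
$$\sqrt{KT\,\min\{1,\ v+C/K+m/T\}}.$$
If the set consists of the unknown parents of an unconfounded reward without observed descendants, then $m/T$ is replaced by $\sqrt{Cm/T}$, provided that $T\ge K^2/C$ and there are enough variables. Consequently, not knowing the set costs at most a factor $K^{1/4}$ in this model, and this factor is attained. The bounds match up to powers of the logarithms of $T$ and of the number of candidate sets.

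## 1 Introduction

In a Causal Bandit (Lattimore et al., 2016), the agent chooses an intervention and observes several variables along with the reward. If some of these variables separate the intervention from the reward, then a reward obtained under one arm is informative about the others. Most regret guarantees that use this fact require the distribution of the separating set under every arm as an input.

De Kroon et al. (2020) dispense with this input. Their *information sharing estimator* learns the distribution of the set from the samples of one arm, and the reward mechanism from the samples of all arms. For fixed sample sizes, they prove that it is unbiased and never has larger variance than the sample mean. Their experiments show large gains in regret, even when the set has to be discovered. Yet Liu et al. (2024) prove that without knowledge of the interventional distributions, the worst-case regret remains of order $\sqrt{KT}$.

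This leaves open when a gain is possible, how large it can be, and how much of it survives the search for the set. Under the assumptions of Section 2, we show the following.

- **A given set.** We find the minimax regret up to logarithmic factors. It is attained with the information sharing estimator, so no other estimator improves the rate.
- **An unknown set.** For $T\ge K^2/C$ and enough variables, we find the minimax regret when the parents of the reward are unknown. It contains a term $(CK^2mT)^{1/4}$ that no causal discovery method can remove.
- **An interaction.** The terms involving $m$ disappear if *either* the interventional distributions *or* the reward mechanism is known. There are classes on which either kind of knowledge gives regret $\tilde O(\sqrt T)$, while an agent with neither suffers $\Omega(\sqrt{KT})$ even if it is told the set.
- **An algorithm.** One algorithm attains both rates without knowing $v$ or $C$. It uses no independence tests and does not need faithfulness.

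## 2 Preliminaries

### 2.1 Causal model

A context variable $I\in[K]$ encodes the arm. The agent observes $\mathbf X\in\{0,1\}^d$ and a target $Y\in\{0,1\}$. Write $p_a(x)=\mathbb P[\mathbf X=x\mid I=a]$. We assume that
$$\mathbb P[Y=1\mid \mathbf X=x,\ I=a]=f(x),$$
where $f$ depends only on a set $\mathbf S^*$ of $k$ variables. This is a separating set with $m=2^k$ values.

The assumption holds if $Y$ is unconfounded, is not intervened on, has no observed descendants, and has its parents in $\mathbf S^*$. If a separating set is given, we can discard all other variables and take $d=k$. The assumption then says only that $I$ and $Y$ are independent given $\mathbf S^*$, which allows confounding.

### 2.2 Causal Bandit problem

Let $\mu_a=\mathbb E_{p_a}[f(\mathbf X)]$. An algorithm that plays $I_1,\dots,I_T$ has regret
$$\mathcal R=\mathbb E\sum_{t=1}^T\big(\max_a\mu_a-\mu_{I_t}\big).$$
We consider the bandits that satisfy
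$$\max_a\mathbb V_{p_a}[f(\mathbf X)]\le v,\qquad \sum_x\max_ap_a(x)\le C.\tag{1}$$

The first quantity appears in the variance decomposition of de Kroon et al. as the part that pooling does not reduce. It is small when the observed variables are weak predictors of an individual reward. We call the second quantity the *coverage number*. It equals $1$ for identical arms and $K$ for arms with disjoint supports.

Let $\mathcal R_{\rm given}$ be the minimax regret over (1) for algorithms that are told $\mathbf S^*$. Let $\mathcal R_{\rm hidden}$ be the minimax regret for algorithms that are told only its size $k$. Neither kind is told $p_a$ or $f$. Throughout, we assume
$$K/T\le v\le1,\qquad 4\le C\le\min\{K,m\}.\tag{2}$$
The first condition says that $\sqrt{vKT}$ is at least $K$, the cost of trying each arm once.

Let $\mathcal S$ be the family of candidate sets and $J=|\mathcal S|$. Thus $J=1$ in the first problem and $J=\binom dk$ in the second. Put $L=\log(9JT^3)$. The letters $c,c'$ denote positive absolute constants that may change between occurrences. We write $\mathcal R\approx\rho$ for $c\rho\le\mathcal R\le c'L^{5/2}\rho$.

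### 2.3 Related Work

When the $p_a$ are known, Lu et al. (2020) obtain regret $\tilde O(\sqrt{mT})$. Results on expert advice give $O(\sqrt{CT\log K})$, with no dependence on $m$ (McMahan and Streeter, 2009; Eldowa et al., 2024). The coverage number is the parameter of McMahan and Streeter. When $f$ is known instead, the variance-adaptive algorithm of Audibert et al. (2009), run on the values $f(\mathbf X)$, has regret $\tilde O(\sqrt{vKT}+K)$.

Bilodeau et al. (2022) and Liu et al. (2024) study adaptation to whether one given set separates, and they allow approximate distributions as input. The lower bound of Liu et al. for unknown distributions is the closest earlier result. Our rates reduce to theirs when $v$ is constant. Shahverdikondori et al. (2025) study best arm identification with a separator, mainly for known distributions. Shahverdikondori et al. (2026) treat unknown parents under hard interventions, with rates determined by the number of interventions and parent configurations. To our knowledge, the two terms in $m$ found here are new.

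Several of our tools are borrowed:

- Combining estimates over pairs of models through a maximum and a minimum follows Juditsky and Nemirovski (2020); see also Cai and Low (2004).
- Arm elimination follows Even-Dar et al. (2006).
- Random sign perturbations are standard in testing and functional estimation (Paninski, 2008; Robins et al., 2009).
- Our hard instances resemble bandits with limited expert advice (Kale, 2014), since a pull reveals the behaviour of only one arm.

## 3 Separating sets give limited improvements in regret

### 3.1 A given separating set

**Theorem 1.** *Under (2),*
$$\mathcal R_{\rm given}\approx\sqrt{KT\,\min\Big\{1,\ v+\frac CK+\frac mT\Big\}}.$$

*Proof.* See the appendix. ∎

Up to logarithmic factors, pooling therefore helps exactly when $v\ll1$, $C\ll K$ and $m\ll T$. In particular, the set may have many more values than there are arms.

The intuition for the last term is as follows. Each arm receives about $T/K$ pulls. A reward from another arm is useful only at a value of the set that this arm has been seen to produce. Each such value recurs about $T/m$ times, so pooling multiplies the effective sample size by only $1+T/m$.

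### 3.2 An unknown separating set

**Theorem 2.** *Assume (2), $T\ge K^2/C$ and $d\ge kK$. Then*
$$\mathcal R_{\rm hidden}\approx\sqrt{KT\,\min\Big\{1,\ v+\frac CK+\sqrt{\frac{Cm}T}\Big\}}.$$
*The upper bound needs only (2).*

*Proof.* See the appendix. ∎

In the hard instances, the arms form $G$ groups. Each group has its own candidate set, which it activates with probability of order $C/G$. A typical group is pulled $T/G$ times, so its candidate is active in about $CT/G^2$ rounds. For $G=\sqrt{CT/m}$, each active value is seen only a constant number of times, which leaves little to pool. An agent that knew the set could concentrate on one group.

**Corollary 3.** *Under (2), $\mathcal R_{\rm hidden}\le cL^{5/2}K^{1/4}\,\mathcal R_{\rm given}$, where $L$ is computed with $J=\binom dk$. The exponent $1/4$ cannot be lowered.*

*Proof.* We have $\sqrt{Cm/T}\le\sqrt K\,(C/K+m/T)$. Combine the upper bound of Theorem 2 with the lower bound of Theorem 1. The second row of the table below attains the factor. ∎

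### 3.3 Examples

Let $K\ge16$ be a power of $4$, and take $T=K^3$ and $d=kK$. In each row below, $L=O(\log^2K)$. The entries are the minimax regret divided by $\sqrt T$, up to logarithmic factors. The fourth column follows from Section 2.3 and Lemma 7.

| $v$ | $C$ | $m$ | all $p_a$ known, or $f$ known | only $\mathbf S^*$ known | only $k$ known |
|---|---|---|---|---|---|
| $1/K$ | $4$ | $K$ | $1$ | $1$ | $1$ |
| $1/K$ | $4$ | $K^2$ | $1$ | $1$ | $K^{1/4}$ |
| $1/K$ | $4$ | $K^3$ | $1$ | $K^{1/2}$ | $K^{1/2}$ |
| $K^{-1/2}$ | $K^{1/2}$ | $K^{5/2}$ | $K^{1/4}$ | $K^{1/4}$ | $K^{1/2}$ |

A classical bandit algorithm guarantees $K^{1/2}$. In the first row, learning from scratch matches the informed rates. In the third, knowing the set is of no use by itself. In the fourth, the set is useful when given, but having to find it removes the whole gain.

## 4 A Separating Set Elimination Algorithm

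### 4.1 Estimates from pairs of candidates

A *batch* $(A,n)$ consists of $N=n|A|$ rounds. In each round the arm is drawn independently and uniformly from $A\subseteq[K]$. All estimates use a single batch. Let $y\in\{0,1\}^N$ be its rewards, let $z_a\in\{0,1\}^N$ mark the rounds of arm $a$, and let $n_a$ be their number.

For $\mathbf S,\mathbf S'\in\mathcal S$, let $H=H^{\mathbf S,\mathbf S'}$ be the orthogonal projection of $\mathbb R^N$ onto the span of the indicator vectors of the events $\{\mathbf S=s\}$ and $\{\mathbf S'=s'\}$. This is an additive regression, so $H$ has rank at most $2m$. Define
$$\hat\mu_a=\frac{z_a^\top Hy}{n_a},\qquad \kappa_a=\frac{\|Hz_a\|^2}{n_a},\qquad \ell_a=\frac1{n_a}\sum_iz_{ai}H_{ii}.$$
For $\mathbf S=\mathbf S'$, the estimate $\hat\mu_a$ is exactly the information sharing estimator.

Let $\hat s_a$ be the sample standard deviation, with denominator $n_a-1$, of the fitted values $(Hy)_i$ over the rounds of arm $a$. Put
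$$r_a=\sqrt{2L/n_a}\,\Big(\hat s_a+\sqrt{\kappa_a}+\sqrt{L\ell_a}+3\sqrt{L/n_a}\Big).$$
A pair gives a correctly specified regression as soon as one of its members is $\mathbf S^*$. We therefore set
$$\underline\mu_a=\min_{\mathbf S}\max_{\mathbf S'}\big(\hat\mu_a^{\mathbf S,\mathbf S'}-r_a^{\mathbf S,\mathbf S'}\big),\qquad \overline\mu_a=\max_{\mathbf S}\min_{\mathbf S'}\big(\hat\mu_a^{\mathbf S,\mathbf S'}+r_a^{\mathbf S,\mathbf S'}\big).$$
If $n_a<2$, the interval $[\underline\mu_a,\overline\mu_a]$ is the whole line.

### 4.2 Elimination

Start with $\mathcal A=[K]$. For $\varepsilon=\frac12,\frac14,\dots$, run the following phase, stopping once $T$ rounds have been played.

1. Set $A=\mathcal A$ and $n=\lceil8L\rceil$.
2. Run a batch $(A,n)$. Each $a\in A$ with $\overline\mu_a-\underline\mu_a\le\varepsilon$ stores $\overline\mu_a$ and leaves $A$.
3. If $A$ is not empty, double $n$ and return to step 2.
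4. Keep in $\mathcal A$ the arms whose stored value is within $\varepsilon$ of the largest value stored in this phase.

The inputs are $K$, $T$ and $\mathcal S$. Each batch requires at most $J^2$ regressions.

**Theorem 4.** *Let $T\ge K$. On every bandit satisfying (1) with $\mathbf S^*\in\mathcal S$, the algorithm has regret at most $cL\sqrt{KT}$, and also at most*
$$c\Big(L\sqrt{(vK+C)T}+L\,(CK^2mT)^{1/4}+L^{5/2}K\Big).$$
*If $J=1$, the middle term can be replaced by $L^2\sqrt{Km}$.*

*Proof.* See the appendix. ∎

## 5 Conclusion

Under (2), the information sharing estimator achieves the minimax regret for a given separating set, up to logarithmic factors. In our model, discovering the set costs at most a further factor $K^{1/4}$, up to logarithmic factors, and sometimes that much.

We have not determined the rate for $v<K/T$, or the rate for an unknown set when $T<K^2/C$. Our upper bound for an unknown set does not cover a confounded target or one with observed descendants. The lower bounds do apply to those larger classes.

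# Appendix

## A Proof of theorems

### A.1 Proof of Theorem 4

Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use two published results.

**(F1)** Let $s^2$ be the unbiased sample variance of $n\ge2$ i.i.d. variables in $[0,1]$ with variance $\sigma^2$. Then $|s-\sigma|\le\sqrt{2L/(n-1)}$ with probability at least $1-2e^{-L}$ (Maurer and Pontil, 2009, Theorem 10).

**(F2)** If $F$ is a convex, $1$-Lipschitz function of independent variables in $[0,1]$, then $\mathbb P[F>\mathbb EF+t]\le e^{-t^2/2}$ for $t>0$ (Boucheron et al., 2013, Theorem 6.10).

For a batch $(A,n)$, write $H^{\mathbf S}=H^{\mathbf S,\mathbf S^*}=H^{\mathbf S^*,\mathbf S}$ and
$$B_a=L+\max_{\mathbf S}\Big(\|H^{\mathbf S}z_a\|^2+L\sum_iz_{ai}H^{\mathbf S}_{ii}\Big).$$

**Lemma 5.** *Let $n\ge8L$ and $N\le T$. With probability at least $1-T^{-2}$, every $a\in A$ satisfies $\underline\mu_a\le\mu_a\le\overline\mu_a$ and*
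$$(\overline\mu_a-\underline\mu_a)^2\le c\min\Big\{\frac{L^2}n,\ L\Big(\frac vn+\frac{B_a}{n^2}\Big)\Big\}.\tag{3}$$

*Proof.* Let $\mathbf f=(f(\mathbf X_i))_{i\le N}$, $\xi=y-\mathbf f$ and $v_a=\mathbb V_{p_a}[f]$. Let $s_a$ be the sample standard deviation of $\mathbf f$ over the rounds of arm $a$. We require the following for all $a$, $i$ and $H=H^{\mathbf S}$.

1. $n_a\ge n/2$, by Chernoff's inequality.
2. $|z_a^\top\mathbf f/n_a-\mu_a|\le\sqrt{2v_aL/n_a}+2L/(3n_a)$ and $|s_a-\sqrt{v_a}|\le2\sqrt{L/n_a}$, by Bernstein's inequality and (F1), conditionally on the arms.
3. $|z_a^\top H\xi|\le\|Hz_a\|\sqrt{L/2}$ and $|(H\xi)_i|\le\sqrt{H_{ii}L/2}$, by Hoeffding's inequality, conditionally on the arms and the $\mathbf X_i$.

The total failure probability is at most $(5K+2JK+2JT)e^{-L}\le T^{-2}$.

Since $H\mathbf f=\mathbf f$, we have $Hy=\mathbf f+H\xi$. The sample standard deviation is a seminorm, so
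$$|\hat s_a-s_a|\le\Big(\frac1{n_a-1}\sum_iz_{ai}(H\xi)_i^2\Big)^{1/2}\le\sqrt{L\ell_a}.$$
Hence
$$|\hat s_a-\sqrt{v_a}|\le\sqrt{L\ell_a}+2\sqrt{L/n_a}.\tag{4}$$
For every pair containing $\mathbf S^*$, it follows that
$$|\hat\mu_a-\mu_a|\le\sqrt{\frac{2v_aL}{n_a}}+\frac{2L}{3n_a}+\sqrt{\frac{L\kappa_a}{2n_a}}\le r_a.$$

Choosing $\mathbf S=\mathbf S^*$ in the outer optimizations shows that $\underline\mu_a\le\mu_a\le\overline\mu_a$. Choosing $\mathbf S'=\mathbf S^*$ in the inner ones shows that $\overline\mu_a-\underline\mu_a\le4\max_{\mathbf S}r_a^{\mathbf S,\mathbf S^*}$. By (4), these radii satisfy
$$r_a^2\le\frac{cL}{n_a}\Big(v_a+\kappa_a+L\ell_a+\frac L{n_a}\Big).$$
With $n_a\ge n/2$, this gives the second bound in (3). The first follows because $v_a$, $\kappa_a$, $\ell_a$ and $L/n_a$ are at most $1$. ∎

The next lemma is where the two rates differ. With several candidates, the maximum in $B_a$ can be attained by a different set for each arm.

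**Lemma 6.** *We have*
$$\mathbb E\sum_{a\in A}B_a\le c\big(Cn+L^2K+L\,\Gamma(n)\big),$$
*where $\Gamma(n)=\sqrt{CKmn}$. If $J=1$, we may take $\Gamma(n)=m$.*

*Proof.* Condition on $\mathbf X_1,\dots,\mathbf X_N$, and write $\mathbb E'$ for the conditional expectation. The projections are now fixed. The arms of different rounds are independent, and
$$\pi_{ai}:=\mathbb E'z_{ai}=\frac{p_a(\mathbf X_i)}{\sum_{b\in A}p_b(\mathbf X_i)}.$$
Put $w_a=\max_{\mathbf S}\sum_iH^{\mathbf S}_{ii}\pi_{ai}$.

The function $F_{\mathbf S}=\|H^{\mathbf S}(z_a-\pi_a)\|$ is convex and $1$-Lipschitz in $z_a$, and $\mathbb E'F_{\mathbf S}^2\le w_a$. By (F2) and a union bound,
$$\mathbb E'\max_{\mathbf S}(F_{\mathbf S}-\sqrt{w_a})_+^2\le\int_0^\infty\min\{1,Je^{-t/2}\}\,dt\le2L.$$
Since $\|H^{\mathbf S}z_a\|\le\|\pi_a\|+F_{\mathbf S}$, we obtain
$$\mathbb E'\max_{\mathbf S}\|H^{\mathbf S}z_a\|^2\le c(\|\pi_a\|^2+w_a+L).$$

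Next, $0\le H_{ii}^{\mathbf S}\le1$ implies $\mathbb E'\exp(\sum_iz_{ai}H_{ii}^{\mathbf S})\le e^{2w_a}$. Jensen's inequality then gives $\mathbb E'\max_{\mathbf S}\sum_iz_{ai}H_{ii}^{\mathbf S}\le2w_a+\log J$. Altogether,
$$\mathbb E'B_a\le c(\|\pi_a\|^2+Lw_a+L^2).$$

Since $\sum_a\pi_{ai}^2\le\max_a\pi_{ai}$,
$$\mathbb E\sum_a\|\pi_a\|^2\le\frac N{|A|}\sum_x\max_ap_a(x)\le Cn.$$
If $J=1$, then $\sum_aw_a=\operatorname{tr}H^{\mathbf S^*}\le m$. In general, $\sum_i(H^{\mathbf S}_{ii})^2\le\operatorname{tr}H^{\mathbf S}\le2m$, so $w_a\le\sqrt{2m}\,\|\pi_a\|$. The Cauchy–Schwarz inequality gives $\mathbb E\sum_aw_a\le\sqrt{2mKCn}$. ∎

We now bound the regret. Call a batch *good* if the conclusion of Lemma 5 holds. The parameters of a batch, and whether it ends by round $T$, are determined before it starts. Both lemmas therefore apply conditionally on the past. Let $\mathcal E$ be the event that all completed batches are good. There are at most $T$ batches, so $\mathbb P[\mathcal E^c]\le1/T$.

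On $\mathcal E$, each stored value lies in $[\mu_a,\mu_a+\varepsilon]$. Thus an optimal arm is never removed, and every arm that survives phase $\varepsilon$ has gap at most $2\varepsilon$. Every arm played in phase $\varepsilon$ therefore has gap at most $4\varepsilon$. If $N_\varepsilon$ is the length of that phase, then for any $\varepsilon_0>0$,
$$\mathcal R\le1+4\varepsilon_0T+\sum_{\varepsilon\ge\varepsilon_0}4\varepsilon\,\mathbb E[N_\varepsilon1_{\mathcal E}].\tag{5}$$
The first bound in (3) gives $N_\varepsilon\le cL^2K/\varepsilon^2$ on $\mathcal E$. Taking $\varepsilon_0=L\sqrt{K/T}$ proves $\mathcal R\le cL\sqrt{KT}$.

By the second bound in (3), a good batch $(A,n)$ leaves at most $cL\varepsilon^{-2}(vK/n+\sum_aB_a/n^2)$ arms in $A$. The next batch has $2n$ rounds per remaining arm. With $D=vK+C$, Lemma 6 gives
$$\mathbb E[N_\varepsilon1_{\mathcal E}]\le cLK+c\sum_n\min\Big\{nK,\ \frac L{\varepsilon^2}\Big(D+\frac{L^2K}n+\frac{L\Gamma(n)}n\Big)\Big\}.$$
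The sum runs over the at most $cL$ values $n=2^i\lceil8L\rceil\le T$.

For $\theta\in\{\frac12,1\}$ and $b>0$, summing two geometric series shows that
$$\sum_n\min\{nK,\ bn^{-\theta}\}\le c\,(K^\theta b)^{1/(1+\theta)}.$$
Applying this to the last two terms yields
$$\mathbb E[N_\varepsilon1_{\mathcal E}]\le c\Big(\frac{L^2D}{\varepsilon^2}+\frac{L^{3/2}K}\varepsilon+\frac{L^{4/3}(CK^2m)^{1/3}}{\varepsilon^{4/3}}\Big).$$
If $J=1$, the last term can be replaced by $L\sqrt{Km}/\varepsilon$.

For $\varepsilon_0\ge T^{-1/2}$, the sum in (5) has at most $L$ terms, and so
$$\mathcal R\le c\Big(\varepsilon_0T+\frac{L^2D}{\varepsilon_0}+L^{5/2}K+L^{4/3}\Big(\frac{CK^2m}{\varepsilon_0}\Big)^{1/3}\Big).$$
Take $\varepsilon_0=L\sqrt{D/T}+L(CK^2m)^{1/4}T^{-3/4}$. If $J=1$, the last term is replaced by $L^2\sqrt{Km}$, and we take $\varepsilon_0=L\sqrt{D/T}$. This proves Theorem 4. ∎

Under (2) we have $K\le\sqrt{vKT}$, so the upper bounds of Theorems 1 and 2 follow.

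### A.2 Two elementary lower bounds

**Lemma 7.** *Under (2), the minimax regret is at least $c\sqrt{vKT}$ even if $\mathbf S^*$ and $f$ are known. It is at least $c\sqrt{CT}$ even if $\mathbf S^*$ and all $p_a$ are known.*

*Proof.* Bernoulli bandits with $2\le K'\le T$ arms have minimax regret at least $c\sqrt{K'T}$ (Auer et al., 2002, proof of Theorem 5.1).

For the first claim, let $X_1$ be the outcome of a $K$-armed Bernoulli bandit and set all other variables to zero. Take $f(x)=\frac12+\sqrt v\,(x_1-\frac12)$. The variances are at most $v/4$ and the coverage number is at most $2$. The reward can be simulated from $X_1$, and all gaps are multiplied by $\sqrt v$.

For the second claim, let each arm deterministically produce one of $\lfloor C/2\rfloor$ values of $\mathbf S^*$, with every value used and all other variables zero. The variances vanish. As $f$ varies, we obtain every Bernoulli bandit with $\lfloor C/2\rfloor$ arms, some of them duplicated. ∎

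### A.3 The hard instances

Fix positive integers $G,g,q$ with $Gg\le K$, $Gk\le d$ and $q\le m/4$. Fix $\gamma,\beta\in(0,1]$, and put $\delta=\tanh\beta\in[\beta/2,\beta]$.

Form $G$ disjoint groups of $g$ arms and $G$ disjoint blocks of $k$ variables. In each block, label $2q$ distinct nonzero values by the pairs $(j,b)\in[q]\times\{\pm1\}$. Draw independent fair signs $\sigma_{aj}$ for all grouped arms $a$ and all $j\in[q]$.

- An arm $a$ in group $h$ produces $\mathbf X=0$ with probability $1-\gamma$. Otherwise it draws $j$ uniformly, sets block $h$ to $(j,\sigma_{aj})$, and sets all other variables to zero. Ungrouped arms always produce $\mathbf X=0$.
- A special arm $a^*$ is drawn uniformly from the grouped arms, and $\mathbf S^*$ is the block of its group. If this block equals $(j,b)$, then $f=\frac12(1+\delta b\sigma_{a^*j})$. Otherwise $f=\frac12$.

Every such bandit satisfies
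$$\max_a\mathbb V_{p_a}[f]\le\gamma\beta^2/4,\qquad\sum_x\max_ap_a(x)\le1+2\gamma G.\tag{6}$$
Put $\tau=\min\{T,\lceil8T/G\rceil\}$ and $\lambda=\gamma\tau/q$.

**Lemma 8.** *Suppose that $Gg\ge8$, that $ge^{-q/8}\le\frac14$, and that one of the following holds:*

*(a)* $\ \big(\frac{\beta^4}4+\frac{\beta^2}{2g}\big)\,q\lambda(1+\lambda)\le\frac18$;

*(b)* $\ G=1$ *and* $\frac{\beta^2}{2g}\,q\lambda(1+\lambda)\big(1+2\beta^2(1+\lambda)\big)\le\frac18$.

*Then every algorithm has regret at least $\gamma\beta T/64$ on average over $(\sigma,a^*)$.*

*Proof.* Let $P_a$ be the law of the game given $a^*=a$, averaged over the signs.

**Step 1: tapes.** Define the *record* of a pull to be blank if $\mathbf X=0$. If the active block equals $(j,b)$, let the record be $(j,W)$, where $W=b(2Y-1)$. Given the instance and $j$, the sign $W$ has mean $\delta\sigma_{a^*j}$ in the special group and mean zero in the other groups. The law of the record is therefore the same for all arms of a group.

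We may thus draw a tape of records for each group in advance, i.i.d. given the instance. A pull of arm $a$ consumes the next record of its group. If the record is $(j,W)$, the game *reads* the sign $\sigma_{aj}$, and returns the block value $(j,\sigma_{aj})$ and the reward given by $2Y-1=\sigma_{aj}W$. When $\mathbf X=0$, the reward is an independent fair coin.

Define a reference law $Q$ by running the same game with fair signs that are independent of the tapes. In case (a), all the $W$ are independent fair signs under $Q$. In case (b), the single tape has its marginal law under $P_a$, which does not depend on $a$.

**Step 2: the conditional law of the signs.** Fix a group and an arm $a$ in it. Among the first $\tau$ records of its tape, let $N_j$ be the number with index $j$, and let $U_j$ be the sum of their signs $W$. For $w=\pm1$ we have $1+\delta w=e^{\beta w}/\cosh\beta$. Relative to records with fair $W$, these $\tau$ records therefore have density
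$$\prod_j\frac{\cosh(\beta U_j)}{(\cosh\beta)^{N_j}}\tag{7}$$
under $P_a$.

Given these records, the signs of the group are independent under $P_a$. Those of the other arms are fair, while $\sigma_{aj}=s$ with probability $e^{\beta sU_j}/(2\cosh\beta U_j)$. The Kullback–Leibler divergence of a fair sign from this law is
$$\log\cosh(\beta U_j)\le\beta^2U_j^2/2.$$

**Step 3: the divergence.** Stop the game after $T$ rounds, or just before pull number $\tau+1$ from the fixed group, whichever comes first. Its transcript lists, in order:

1. all randomness outside the group, including the fair coins and the seed of the algorithm;
2. the first $\tau$ records of the group;
3. the signs of the group, in the order in which the stopped game first reads them.

Part 1 has the same law under $Q$ and $P_a$, and is independent of the tape and signs of the group. The position of the next sign to be read is determined by the preceding transcript. Let $d_a$ be the divergence $\mathrm{KL}(Q\|P_a)$ of the transcript, and let $d_0$ be that of part 2. The chain rule and Step 2 give
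$$d_a=d_0+\mathbb E_Q\sum_j1\{\sigma_{aj}\text{ is read}\}\log\cosh(\beta U_j).$$

Each record causes at most one sign to be read. So, whatever the algorithm does, $\sigma_{aj}$ is read for at most $N_j$ arms $a$. Averaging over the group,
$$\frac1g\sum_ad_a\le d_0+\frac{\beta^2}{2g}\sum_j\mathbb E_Q[N_jU_j^2].\tag{8}$$
Each $N_j$ is binomial with mean $\lambda$. Hence $\mathbb EN_j^2\le\lambda(1+\lambda)$ and $\mathbb EN_j^3\le2\lambda(1+\lambda)^2$.

In case (a), $\mathbb E_Q[U_j^2\mid N_j]=N_j$ and $\mathbb E_Q[U_j^4\mid N_j]\le3N_j^2$. Using (7) and $x^2/2-x^4/12\le\log\cosh x\le x^2/2$, we find
$$d_0=\sum_j\mathbb E_Q\big[N_j\log\cosh\beta-\log\cosh(\beta U_j)\big]\le\frac{\beta^4}4\,q\lambda(1+\lambda).$$
In case (b), $d_0=0$ and $\mathbb E_Q[U_j^2\mid N_j]\le N_j+\beta^2N_j^2$. In both cases, the hypothesis bounds (8) by $1/8$.

**Step 4: regret.** Let $E_a$ be the event that, during the $T$ rounds, the group of $a$ is pulled at most $\tau$ times and $a$ itself at most $T/2$ times. This event is determined by the transcript of that group.

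In any run, at most $G/8$ groups are pulled more than $\tau$ times, and at most one arm is pulled more than $T/2$ times. Since $Gg\ge8$, the average of $Q[E_a]$ over the grouped arms is at least $3/4$. By the inequalities of Pinsker and Jensen, the average of $P_a[E_a]$ is at least $3/4-\sqrt{1/16}=1/2$.

An arm $a$ in the special group has mean
$$\mu_a=\frac12+\frac{\gamma\delta}{2q}\sum_j\sigma_{aj}\sigma_{a^*j},$$
and all other arms have mean $\frac12$. By Hoeffding's inequality, every arm other than $a^*$ has gap at least $\gamma\delta/4$, except with probability $ge^{-q/8}\le\frac14$. This event and $E_{a^*}$ occur together with probability at least $\frac14$. The average regret is therefore at least
$$\frac14\cdot\frac T2\cdot\frac{\gamma\delta}4\ge\frac{\gamma\beta T}{64}.\qquad∎$$

### A.4 Lower bound of Theorem 1

Let $q=\min\{m/4,T\}$. By Lemma 7, it suffices to show that $\mathcal R_{\rm given}^2\ge cKq$.

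If $K<8$, then $Kq\le2CT$. If $q<8K$, then $Kq\le8K^2\le8vKT$. Lemma 7 covers both cases.

Otherwise, take $G=1$, $g=K$ and $\gamma=1$, so that $\tau=T$ and $\lambda=T/q\ge1$. Set
$$\beta^2=\frac K{8T(1+\lambda)}.$$
There is only one block, so being told $\mathbf S^*$ reveals nothing. By (6) and (2), the instances satisfy (1). Also $ge^{-q/8}\le Ke^{-K}\le\frac14$. Since $\beta^2(1+\lambda)\le\frac18$, the left side of (b) is at most $\frac1{16}\cdot\frac54<\frac18$. Lemma 8 gives
$$\mathcal R_{\rm given}^2\ge c\beta^2T^2\ge cKT/\lambda=cKq.\qquad∎$$

### A.5 Lower bound of Theorem 2

Let $q=\min\{m/4,\lfloor T/C\rfloor\}$ and $u=\sqrt{CT/q}$. Then $u\ge C\ge4$ and
$$KCT/u=K\sqrt{CqT}\ge\tfrac12\min\{K\sqrt{CmT},\ KT\}.$$
By Lemma 7, it suffices to show that $\mathcal R_{\rm hidden}^2\ge cKCT/u$. If $K<16u$, this also follows from Lemma 7.

Otherwise, take
$$G=\lceil u\rceil,\qquad g=\lfloor K/G\rfloor,\qquad\gamma=\frac C{4G},\qquad\beta^2=\frac g{64q}.$$
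Then $u\le G\le2u\le K/8$, so the blocks fit among the $d$ variables and $Gg\ge8$. Also $K/(4u)\le g\le K/u$.

The assumption $K^2\le CT$ gives $16\le K/u\le\sqrt q$. Hence $q\ge256$ and $g\le\sqrt q$, which imply $ge^{-q/8}\le\frac14$.

By (6), the coverage number is at most $1+C/2<C$, and the variances are at most
$$\frac{\gamma\beta^2}4\le\frac{CK}{1024\,u^2q}=\frac K{1024\,T}<v.$$
So the instances satisfy (1).

Since $\tau\le9T/G$, we have $\lambda\le9CT/(4G^2q)\le9/4$, and thus $\lambda(1+\lambda)\le8$. The left side of (a) is at most
$$\frac{g^2}{2048\,q}+\frac1{16}\le\frac18.$$
Lemma 8 now gives
$$\mathcal R_{\rm hidden}^2\ge c\gamma^2\beta^2T^2\ge c\,\frac{C^2KT^2}{u^3q}=c\,\frac{KCT}u.\qquad∎$$

### A.6 Faithfulness

De Kroon et al. assume faithfulness, and our lower bounds remain valid under that assumption. Every instance above factorizes over the DAG that is complete on $\mathbf X$, has an edge from $I$ to each $X_i$, and has edges from $\mathbf S^*$ to $Y$. Almost all parameters of a discrete DAG model are faithful to the DAG (Meek, 1995). Our instances satisfy (1) strictly, and the regret of a fixed algorithm is continuous in the parameters. Each instance can therefore be replaced by a faithful one in the same class, with arbitrarily little change in regret.
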